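# Truthful Topology Attacks on Dynamic Decentralized Federated Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** In dynamic decentralized federated learning (DFL), topology-trust protocols such as DMTT test whether clients tell the truth about their links. We ask how much influence a coalition can obtain when it never lies, computes every update correctly, and chooses only when its own links exist. We consider $n$ honest clients on a regular network, a collaborator budget $B$, and equal-weight aggregation with self-weight $1/2$. With fixed links, a coalition needs order $n$ members to control half of the learned model. With scheduled links, the required size depends on the dimension of the honest network. It is $(1+o(1))\log_B n$ on expanders and in every isoperimetric dimension above two, $\Theta(\log\log n)$ on the two-dimensional torus, and bounded on the cycle. The upper bounds on influence hold for every schedule and every training horizon.

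## I. Introduction

Decentralized federated learning replaces the server by repeated averaging between peers. The weight of a client's data in the result is therefore set by the communication graph. In mobile systems the clients help to build that graph, which gives an adversary a way to act without altering any model.

DMTT, proposed by Vaishnav et al. [1], protects this layer with signed topology claims, witness corroboration, and a trust score. Its self-inclusion check requires a client to report every peer it has just communicated with. This exposes the *omission liar* of [1], which reports only its own coalition.

However, these tests concern the truth of a claim. A coalition can actually make and break its links, report each one correctly, and aggregate as prescribed. No contradiction then arises, even under an audit of its computations. How large must such a coalition be to take over the model?

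This work answers the question for DMTT-style aggregation with equal collaboration scores. Table I summarizes the answer.

**Table I. Smallest coalition able to obtain half of the influence ($B$ fixed)**

| Honest network | Fixed links | Scheduled links |
|---|---|---|
| Expander, or dimension $d>2$ | $\ge cn$ | $(1+o(1))\log_B n$ |
| Two-dimensional torus | $\ge cn$ | $\Theta(\log\log n)$ |
| Cycle | $\ge cn$ | $\Theta(1)$ |

**Contributions.**

1. **An attack on every network.** A coalition of size $k$ obtains the influence of order $B^k$ honest clients while contacting at most one of them per round.
2. **A sharp threshold above dimension two.** We prove that the base $B$ is optimal, also when the honest graph changes every round.
3. **A doubly logarithmic threshold in the plane.** On the torus, the best share of a fixed, sufficiently large coalition decays only as $n^{-\exp(-\Theta(k))}$.
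4. **No dilution on the cycle.** Three clients obtain a share bounded below independently of $n$.

## II. Related Work

*Influence on fixed graphs.* Under equal-weight averaging on a fixed undirected graph, influence is proportional to degree [2]. Byzantine analyses often measure an adversary by the weight it receives in one round [1], [3]. Gabrielli and Tolomei [4] optimize the placement of attackers using their accumulated multi-round weight. Our share is a similar quantity, but their model excludes rewiring.

*Dynamic topologies.* Changing degrees can make random walks and consensus exponentially slow [5], [6]. The closest work is that of Sauerwald and Zanetti [7, Props. 5.4–5.5]. They imitate directed motion by bounded-degree undirected graphs, which produces exponentially small probabilities. They also construct expander sequences with transition probabilities at least $n^{-1+c}$ long after the static mixing time. Our attacks use the same ratchet effect. Their constructions prescribe the whole graph, whereas our adversary cannot change any honest link.

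*Bounds for matrix products.* Chazelle [8] and Touri and Nedić [9] consider $N\times N$ stochastic matrices with positive diagonal, symmetric support, and nonzero entries at least $\rho$. Every nonzero entry of any product is at least $\rho^{N-1}$. This bounds influence ratios by an exponential in the size of the whole network, and so does not exclude takeover by a small coalition.

Our bounds instead separate the coalition size from the network size. The proofs adapt the Lovász–Simonovits method [10], Moser's logarithmic energy estimate [11], and the Moser–Trudinger inequality [12], [13]. The recursion in our first attack resembles heat-bath algorithmic cooling [14].

## III. Problem Formulation

### A. System and Communication Model

The clients are $\mathcal V=\mathcal H\cup\mathcal B$, with $n$ honest clients in $\mathcal H$ and $k\ge1$ coalition members in $\mathcal B$. Round $t$ uses a simple undirected graph $\mathcal G^t$ with all degrees at most $B$. Its restriction to $\mathcal H$ is $H^t$. The mixing matrix $W^t$ has entries

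$$w^t_{ii}=\frac12,\qquad w^t_{ij}=\frac1{2\deg_t(i)}\quad\text{for each neighbor }j\text{ of }i. \tag{1}$$

An isolated client keeps its model. This idealizes [1] by taking its self-weight $1/2$, equal scores, and reciprocal collaboration, and by letting every model pass the model-level gates.

### B. Adversary Model

The sequence $H^t$ is given. In each round the coalition chooses the links with an endpoint in $\mathcal B$, subject to the budget at both ends. It may reach any client with a free slot. All clients follow (1), and all topology claims are true.

### C. Optimization Problem

The coalition's *share* and *odds* are

$$\mathsf{sh}_k=\sup\ \frac1n\mathbf 1_{\mathcal H}^\top W^tW^{t-1}\cdots W^s\mathbf 1_{\mathcal B},\qquad \mathsf{odds}_k=\frac{\mathsf{sh}_k}{1-\mathsf{sh}_k}.$$

The supremum is over all $s\le t$ and all link schedules. The *takeover threshold* $k^*$ is the least $k$ with $\mathsf{sh}_k\ge1/2$.

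## IV. The Link-Scheduling Attack

List the matrices of a product from left to right as $P_0,P_1,\dots$. Let $x_0$ be uniform on $\mathcal H$ and put $x_{t+1}=x_tP_t$. Then $x_t$ is the law of a lazy random walk, and the coalition seeks to collect its mass. A *word* is a finite list of link choices in this order. The coalition executes a word backwards in real time.

### A. Pumping inside the Coalition

A client of degree $B$ sends a fraction $1/(2B)$ of its mass along each link, whereas a client of degree one sends $1/2$. Algorithm 1 compounds this imbalance.

> **Algorithm 1: Pump from a vertex $v$ into a set $S\subseteq\mathcal B$**
>
> Fix $u\in S$ and repeat:
> 1. If $|S|>1$, recursively pump from $u$ into $S\setminus\{u\}$.
> 2. Isolate $S$ and refill $v$ from its supply, if it has one.
> 3. For one round, link $u$ to $v$ and to $\min(|S|,B)-1$ other members of $S$.

Its strength is described by

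$$Z_1=1,\qquad Z_{j+1}=1+\min(j,B)Z_j .$$

In particular, $Z_j\ge B^{j-B}$.

### B. Ferrying through the Honest Network

In low dimension, the coalition can first concentrate the mass inside the honest network. On the cycle ($d=1$) or square torus ($d=2$), let $h(z)$ be the $d$-th power of the Euclidean distance from $z$ to the origin. Put $\beta=2^{1/80}$ and $h_i=\beta^{-i}\max h$ for $i\in\mathbb Z$. Define shells $A_i=\{z:h_{i+1}<h(z)\le h_i\}$.

> **Algorithm 2: Ferry of type $i\ge0$**
>
> Alternate between:
> 1. *Outer round:* link to two random clients of $A_i$.
> 2. *Inner round:* link to one random client of $A_{i+20}$.

A *pair* consists of two ferries of one type in opposite phases. Ferries of negative type stay idle. In each round, all links into a shell go to distinct, uniformly chosen clients, independently of the past. The attack slides a window of types toward the origin and then applies Algorithm 1.

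## V. Influence Analysis and Byzantine Bounds

Proofs appear in the appendix. Positive constants $c,C,C_1,\dots$ depend only on $B$ and on the parameters $d,\alpha$ below.

### A. Arbitrary honest networks

*Assumption 1: Regular honest network.* Every $H^t$ is connected and $\Delta$-regular, with $2\le\Delta<B$.

This assumption holds throughout. It makes mixing doubly stochastic in the absence of the coalition. If $\mathcal G^t$ is constant, the degree vector is invariant and dominates $n\Delta x_0$. The coalition then obtains at most $kB/(n\Delta)$.

**Theorem 1 (Every network).** *For all $k$, $\mathsf{odds}_k\le B^k-1$. For $k\ge B$, $\mathsf{odds}_k\ge Z_k/n$.*

*Remark 1.* Take $100$ clients and $B=5$, as in [1], with $\Delta=4$. Six coalition members with fixed links obtain less than $8\%$. Since $Z_6=326$, scheduling raises their share to at least $326/420>77\%$. This is a long-horizon statement and makes no prediction for the 50-round experiments of [1].

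### B. Above dimension two

*Assumption 2: Isoperimetric dimension $d$.* For some $\alpha\in(0,1]$, every $A\subseteq\mathcal H$ with $|A|\le n/2$ has at least $\alpha|A|^{1-1/d}$ boundary edges in every $H^t$.

The $d$-dimensional torus satisfies this assumption [15]. Expanders satisfy it for every $d$.

**Theorem 2 (Sharp logarithmic threshold).** *Under Assumption 2 with $d>2$,*

$$\mathsf{sh}_k\le \frac{B^k}{n}\exp\big(Ck^{1/(d-1)}\big).$$

*Consequently $k^*=(1+o(1))\log_B n$.*

### C. The plane and the cycle

**Theorem 3 (Planar threshold).** *Under Assumption 2 with $d=2$,*

$$\mathsf{sh}_k\le e^{Ck}\,n^{-\exp(-Ck)}.$$

*If every $H^t$ is the same square torus, then for all $k\ge k_0(B)$,*

$$\mathsf{odds}_k\ge 2^k\,n^{-\exp(-ck)}.$$

*Consequently $k^*=\Theta(\log\log n)$ on the torus.*

**Theorem 4 (Cycle).** *If every $H^t$ is the same cycle and $k\ge3$, then $cB^k\le\mathsf{odds}_k\le B^k-1$ for every $n$.*

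*Remark 2 (Interpretation).* In the plane, holding mass against diffusion costs a constant number of ferries per length scale. A coalition can guard order $k$ scales at once, so it loses a fraction $e^{-\Theta(k)}$ of the mass at each of the order $\log n$ scales. The constants in Theorems 3 and 4 are not optimized.

### D. Consequence for learning

Consider losses $F_i(\theta)=\frac12\|\theta-y_i\|^2$ and decentralized gradient descent

$$\Theta^{t+1}=W^t\big((1-\eta)\Theta^t+\eta Y\big),\qquad \Theta^0=Y,\quad 0<\eta\le1,$$

where $Y$ has rows $y_i$. Every model is a convex combination of the $y_i$.

**Proposition 1 (Weight of the coalition's data).** *The coalition's data have weight at most $\mathsf{sh}_k$ in the average honest model. Conversely, let $p$ be any lower bound on $\mathsf{sh}_k$ from Theorems 1, 3 or 4, and let $\varepsilon>0$. Under some periodic schedule, these data have weight at least $p-\varepsilon$ in every model, for all small $\eta$ and all $t\ge t_0(\eta)$.*

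*Remark 3 (Defense).* Doubly stochastic weights limit the share to $k/n$. Examples are the Metropolis weights suggested in [1] and a fixed weight $1/(2B)$ per link, as in the max-degree walk of [5].

## VI. Conclusions and Future Work

We determined how many protocol-following clients are needed to take over equal-weight DFL by scheduling their links. Verifying topology claims does not prevent this attack, but double stochasticity does. Relaxing that assumption, as proposed in [1], therefore has a security cost.

Future work includes the fastest takeover schedules and the effect of model-dependent gates. Our ferries also use long-range links, and the planar threshold under bounded range and speed remains open.

## Appendix

We use the mass picture of Section IV. Let $Q_t$ be the matrix that would replace $P_t$ if the coalition had no links. For a fixed word of length $T\ge1$, define

$$\sigma=\max_{t\le T}x_t(\mathcal B),\qquad \Lambda=\max_{t\le T}\ \max_{A\subseteq\mathcal H,\ |A|\le kB}x_t(\mathcal B\cup A)\in(0,1].$$

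### A. Pump and retention lemmas

**Lemma 1 (Pump).** *Let $S\subseteq\mathcal B$ have size $j\ge1$, and let $\varepsilon>0$. All words below work for every initial distribution.*

1. *For $u\in S$, some word with links inside $S$ leaves at most a fraction $1/Z_j+\varepsilon$ of the mass of $S$ at $u$.*
2. *Let $S'$ be either $\mathcal V\setminus S$ or one coalition member outside $S$. Suppose a word with links inside $S'$ brings at least a fraction $s>0$ of the mass of $S'$ to a vertex $v$. Put $D=1$ if $v\in\mathcal B$, and $D=\Delta+1$ otherwise. Then some word with links inside $S\cup S'$ brings at least a fraction $p-\varepsilon$ of its mass into $S$, where*
$$\frac p{1-p}=\frac{s\min(j,B)Z_j}{D}.$$

*Proof.* Item 1 is trivial for $j=1$. Assume it for $j$, with fraction $\zeta=\min(1,1/Z_j+\varepsilon')$. Normalize the mass of $S\cup S'$ to one and let $z$ be the mass of $S$. One iteration of Algorithm 1 gives

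$$z'\ge z+\frac{s(1-z)}{2D}-\frac{\zeta z}{2\min(j,B)}.$$

The right side is affine with slope in $[0,1)$, and its fixed point tends to $p$ as $\varepsilon'\to0$. Iterating proves item 2 for $j$. When $S'$ is one coalition member, $s=D=1$ and $1-p=1/Z_{j+1}$. This is item 1 for $j+1$. ∎

**Lemma 2 (Retention).** *For every $S\subseteq\mathcal B$ and $t\le T$, $x_t(S)\le(1-B^{-|S|})\Lambda$. In particular,*

$$\Lambda-\sigma\ge B^{-k}\Lambda. \tag{2}$$

*Proof.* Put $D_t(S)=1-x_t(S)/\Lambda$. We show $D_t(S)\ge B^{-|S|}$ for $S\subseteq\mathcal B$ by induction on $t$. The case $t=0$ is clear. Let $j=|S|$ and let $e$ count the links leaving $S$. If $e=0$, the mass of $S$ does not change, so assume $e\ge1$.

Write $g(v)=P_t(v,S)$ and $S_r=\{g>r\}$. Then

$$D_{t+1}(S)=\int_0^1D_t(S_r)\,dr.$$

The integrand is nonnegative, because $S_r$ contains at most $kB$ honest clients. Also $g\ge1/2$ on $S$ and $g\le1/2$ off $S$.

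For $r>1/2$ we have $S_r\subseteq S$. Induction and Bernoulli's inequality give $D_t(S_r)\ge B^{-j}\big(1+(B-1)|S\setminus S_r|\big)$. Moreover $\int_{1/2}^1|S\setminus S_r|\,dr=\sum_{u\in S}(1-g(u))\ge e/(2B)$. Hence

$$\int_{1/2}^1D_t(S_r)\,dr\ge B^{-j}\Big(\frac12+\frac{e(B-1)}{2B}\Big).$$

This suffices if $e\ge2$. If $e=1$, the range $r<1/2$ must supply a further $B^{-j}/(2B)$. Let $v$ be the outside endpoint of the link.

- If $v\in\mathcal B$, then $S_r\subseteq S\cup\{v\}\subseteq\mathcal B$, and this range contributes at least $B^{-j-1}/2$.
- If $v\in\mathcal H$, then $g(v)\le1/4$. Thus $S_r=S$ for $r\in(1/4,1/2)$, which contributes at least $B^{-j}/4$. ∎

### B. Proof of Theorem 1 (Every network)

Lemma 2 and $\Lambda\le1$ give $\mathsf{sh}_k\le1-B^{-k}$.

While the coalition is idle, the honest mass converges to uniform. The convergence is uniform over sequences $H^t$, since there are finitely many honest mixing matrices and each strictly contracts $\mathbf 1^\perp$. Apply Lemma 1 with $S=\mathcal B$, an honest $v$, and $s$ arbitrarily close to $1/n$. Since $D\le B=\min(k,B)$, the odds are at least $Z_k/n$. ∎

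### C. Proof of Theorem 2 (Sharp logarithmic threshold)

*Step 1: A concave barrier.* Put $K=kB$, $\nu=1-1/d\in(1/2,1)$, and

$$a(m)=\frac{\alpha m^\nu}{B},\qquad \omega(m)=\frac2{a(m)}\log\Big(1+\frac K{a(m)}\Big).$$

The function $\omega$ is decreasing. Substituting $m=(KB/\alpha)^{1/\nu}r$ gives

$$\int_0^\infty\omega=CK^{1/(d-1)}\int_0^\infty r^{-\nu}\log(1+r^{-\nu})\,dr.$$

The last integral is finite because $1/2<\nu<1$. Define $f(0)=0$ and $f'(m)=\frac2n\exp\int_m^\infty\omega$. Then $f$ is increasing and concave, and $f(m)\ge2m/n$.

Suppose $a=a(m)\le m$. By Jensen's inequality,

$$f(m)-f(m-a)\ge f'(m)\int_0^ae^{\omega(m)r}dr\ge f'(m)\,a\,e^{\omega(m)a/2}=f'(m)(a+K).$$

By concavity, it follows that

$$f(m-a)+f(m+a+K)\le2f(m). \tag{3}$$

The left side is nonincreasing in $a$, so (3) holds whenever $a(m)\le a\le m$.

*Step 2: The barrier is preserved.* For $g:\mathcal V\to[0,1]$, write $|g|=\sum_{v\in\mathcal H}g(v)$. We claim that

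$$\langle x_t,g\rangle\le\sigma+f(|g|). \tag{4}$$

This holds at $t=0$. For the induction step, decomposition into level sets and concavity reduce (4) to indicators of sets $S=\mathcal B\cup A$ with $A\subseteq\mathcal H$. Let $m=|A|$. The cases $m=0$ and $m\ge n/2$ are immediate.

Otherwise write $g=P_t(\cdot,S)=(g_1+g_2)/2$, where $g_1=(2g-1)_+$ and $g_2=\min(2g,1)$. The function $g_1$ vanishes off $S$. At $v\in A$ it equals the fraction of neighbors of $v$ that lie in $S$. Assumption 2 therefore gives $|g_1|=m-a$ with $a(m)\le a\le m$.

At most $K$ honest rows of $P_t$ differ from those of $Q_t$, and each difference changes the corresponding value of $g$ by at most $1/2$. Hence $|g|\le m+K/2$ and $|g_2|\le m+a+K$. Applying (4) to $g_1$ and $g_2$, and then (3), gives $x_{t+1}(S)\le\sigma+f(m)$.

*Step 3: Combine.* By (2) and (4),

$$B^{-k}\sigma\le\Lambda-\sigma\le f(K)\le Kf'(0)\le n^{-1}\exp\big(Ck^{1/(d-1)}\big).$$

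This proves the bound, and with it $k^*\ge(1-o(1))\log_Bn$. Theorem 1 gives $k^*\le\log_Bn+B+1$. ∎

### D. Proof of Theorem 3 (Upper bound)

For $u:\mathcal H\to[0,\infty)$, define an energy on the current honest graph by

$$\mathcal E(u)=\sum_{\text{edges }\{v,v'\}}q\big(|u(v)-u(v')|\big),\qquad q(\delta)=\min(\delta^2,\delta).$$

**Lemma 3 (Moser–Trudinger form).** *Under Assumption 2 with $d=2$, if $u$ has support of size $m\le n/2$, then $\sum_{v:u(v)>0}e^{u(v)}\le Cm\,e^{C\mathcal E(u)}$.*

*Proof.* Put $m_i=2^{-i}m$ and $s_i=\inf\{s\ge0:|\{u>s\}|\le m_i\}$, so that $s_0=0$. Let $\ell_i=s_{i+1}-s_i$ and $u_i=\min((u-s_i)_+,\ell_i)$. Along each edge, the absolute differences of the $u_i$ sum to that of $u$. Since $q$ is superadditive, $\sum_i\mathcal E(u_i)\le\mathcal E(u)$.

Suppose $\ell_i>0$, so that $m_i\ge1$. For $s_i\le s<s_{i+1}$, the set $\{u>s\}$ has more than $m_i/2$ elements. Integrating Assumption 2 over $s$ shows that the edge differences of $u_i$ sum to at least $\alpha\ell_i\sqrt{m_i/2}$. At most $\Delta m_i$ of them are nonzero.

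For $0\le\tau\le1$ we have $q(\delta)\ge\tau\delta-\tau^2/4$. Taking $\tau=\alpha/(\Delta\sqrt{m_i})$ gives

$$\mathcal E(u_i)\ge\frac{\alpha^2}{\Delta}\Big(\frac{\ell_i}{\sqrt2}-\frac14\Big).$$

Thus $\ell_i\le C\mathcal E(u_i)+1/2$, and so $s_i\le C\mathcal E(u)+i/2$. The required sum is at most $\sum_im_ie^{s_{i+1}}$. Since $e^{1/2}<2$, the claim follows. ∎

For $\lambda>0$, let $\phi_\lambda(y)=y-\lambda-\lambda\log(y/\lambda)$ when $y\ge\lambda$, and $\phi_\lambda(y)=0$ otherwise. Put $\Psi_t(\lambda)=\sum_{v\in\mathcal V}\phi_\lambda(x_t(v))\le1$.

**Lemma 4 (Dissipation).** *With $u=\log\max(1,x_t/\lambda)$ on $\mathcal H$,*

$$\Psi_{t+1}(\lambda)\le\Psi_t(\lambda)+C_1k\lambda-c\lambda\,\mathcal E(u).$$

*Proof.* The function $\psi(y)=y-\phi_\lambda(y)$ is increasing and concave, with $y\psi'(y)\le\lambda$. Mass is conserved, so it suffices to bound the increase of $\sum_v\psi(x_t(v))$ from below.

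Let $z=x_tQ_t$. Since $P_t\ge Q_t/B$ entrywise, $x_{t+1}\ge z/B$. The vectors $x_{t+1}$ and $z$ agree except within distance two of $\mathcal B$. Hence

$$\sum_v\psi(x_{t+1}(v))\ge\sum_v\psi(z(v))-k(1+B+B^2)\lambda\log B.$$

For honest $v$, $z(v)$ is the mean of $(x_t(v)+x_t(v'))/2$ over its honest neighbors $v'$. Concavity gives

$$\sum_v\psi(z(v))-\sum_v\psi(x_t(v))\ge\frac1\Delta\sum_{\text{edges }\{v,v'\}}J(x_t(v),x_t(v')),$$

where, for $a\le b$,

$$J(a,b)=2\psi\Big(\frac{a+b}2\Big)-\psi(a)-\psi(b)=\lambda\int_a^b\min(r-a,b-r)\,\frac{\mathbf 1_{r>\lambda}}{r^2}\,dr.$$

Replacing $a,b$ by their maxima with $\lambda$ cannot increase $J$. For $a,b\ge\lambda$, we have $J=2\lambda\log\cosh(\delta/2)\ge c\lambda q(\delta)$ with $\delta=\log(b/a)$. ∎

*Step 1: Energy at a record time.* Fix $\lambda\ge2/n$ and let $\Psi^*(\lambda)=\max_{t\le T}\Psi_t(\lambda)$. Since $\Psi_0(\lambda)=0$, the maximum is attained at some time $t+1\ge1$. At time $t$, Lemma 4 gives

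$$\mathcal E(u)\le Ck,\qquad \Psi_t(\lambda)\ge\Psi^*(\lambda)-C_1k\lambda.$$

Let $m\le1/\lambda\le n/2$ count the honest clients with $x_t(v)>\lambda$. Lemma 3 gives $\Psi_t(\lambda)\le\sigma+\lambda me^{C_2k}$.

*Step 2: Halving the level.* The difference $\phi_{\lambda/2}-\phi_\lambda$ is nonnegative and nondecreasing, and it exceeds $\lambda/7$ at $y=\lambda$. With $\epsilon=e^{-C_2k}/7$, we obtain

$$\Psi^*(\lambda/2)-\sigma\ge\Psi_t(\lambda)-\sigma+\frac{\lambda m}7\ge(1+\epsilon)\big(\Psi^*(\lambda)-\sigma-C_1k\lambda\big).$$

Therefore $\Gamma(\lambda)=\Psi^*(\lambda)-\sigma-2C_1k\lambda$ satisfies

$$\Gamma(\lambda/2)\ge(1+\epsilon)\Gamma(\lambda)\qquad\text{for }\lambda\ge2/n. \tag{5}$$

*Step 3: A positive starting value.* We have $\phi_\lambda(y)\ge y-2\sqrt{\lambda y}$. Sum this over the set attaining $\Lambda$ and use Cauchy–Schwarz:

$$\Psi^*(\lambda)\ge\Lambda-2\sqrt{k(B+1)\lambda\Lambda}.$$

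Take $\lambda_0=\Lambda e^{-C_3k}$ with $C_3$ large. Then (2) gives $\Gamma(\lambda_0)\ge B^{-k}\Lambda/2$.

*Step 4: Combine.* We may apply (5) a total of $\max(0,\lfloor\log_2(n\lambda_0)\rfloor)$ times. Since $\Gamma\le1$ and $1+\epsilon\ge2^\epsilon$,

$$1\ge(n\lambda_0/2)^\epsilon B^{-k}\Lambda/2.$$

Thus $\sigma^2\le\Lambda^{1+\epsilon}\le e^{Ck}n^{-\epsilon}$, which proves the upper bound. A share of $1/2$ then requires $e^{-Ck}\log n\le Ck+\log2$. Hence $k^*\ge c\log\log n$. ∎

### E. Proofs of Theorem 3 (Lower bound) and Theorem 4

We follow a walker started uniformly on $\mathcal H$ under the random links of Algorithm 2. Certain paths are *discarded*, meaning that we stop counting their mass.

*Step 1: Shells.* For $i\ge0$ with $h_i$ above an absolute constant, $ch_i\le|A_i|\le9h_i$. This is clear on the cycle. On the torus, $A_i$ contains every point with both coordinates in $(\sqrt{h_{i+1}/2},\sqrt{h_i/2}]$, which gives the lower bound.

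Fix a large constant $h_*$. We run stages $a=0,1,\dots$ as long as $h_{a+20}\ge h_*$, so there are at most $C\log n$ stages. Stage $a$ uses the types $I_a=\{a-w+1,\dots,a\}$, with $w$ chosen below. Write $R=h_{a-w+1}$.

*Step 2: Drift of one pair.* Give an honest client $z$ the potential $V(z)=h(z)^2$. Give a ferry of type $i$ the potential

$$V=\begin{cases}1.01\big(\tfrac23h_i^2+\tfrac13h_{i+20}^2\big)&\text{before an outer round,}\\[2pt] 1.01\big(\tfrac13h_i^2+\tfrac23h_{i+20}^2\big)&\text{before an inner round.}\end{cases}$$

Note that $h_i^2=\sqrt2\,h_{i+20}^2$. A walker at a ferry leaves with probability $1/2$. Its expected change of potential is therefore at most $-0.005h_{i+20}^2\le-V/300$.

At an honest client, moves along honest edges contribute at most $1$ to the drift on the cycle. On the torus they contribute at most $2h+1$, because the mean of $V$ over the four neighbors is at most $h^2+4h+1$.

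A given link into $A_j$ picks up a walker at $z\in A_j$ with probability $\kappa/|A_j|$, where $\kappa=1/(2\Delta+2)$. Moreover $V(z)\ge\beta^{-2}h_j^2$, and

$$2\Big(1.01\,\frac{1+\sqrt2}3-\beta^{-2}\Big)<-0.33,\qquad 1.01\,\frac{1+2\sqrt2}3-\beta^{-2}<0.31.$$

Hence a pair of type $i\ge0$ contributes at most

$$g_i(z)=-0.33\,\frac{\kappa h_i^2}{|A_i|}\mathbf 1_{A_i}(z)+0.31\,\frac{\kappa h_{i+20}^2}{|A_{i+20}|}\mathbf 1_{A_{i+20}}(z).$$

Set $g_i=0$ for $i<0$. For $i\in I_a$ we have $|g_i|\le CR$.

If $h(z)\le R$, then either $z\in A_j$ for some $j\in I_a$, or $h(z)\le h_{a+1}$. In the first case the negative term dominates. In the second case the positive term is at most $Ch_a$. Therefore

$$\sum_{i\in I_a}g_i(z)\le-c_1h(z)+Ch_a\qquad\text{whenever }h(z)\le R. \tag{6}$$

*Step 3: Accounting for one stage.* Suppose a nonnegative process satisfies $\mathbb EV_0\le8U$ and

$$\mathbb E[V_{t+1}\mid\text{past}]\le(1-\gamma)V_t+\gamma U\qquad\text{whenever }V_t\le M, \tag{7}$$

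where $0<\gamma\le1$. Run it for $\tau=\lceil3/\gamma\rceil$ steps, discarding it if it ever exceeds $M$.

The stopped process has mean at most $8U+\gamma\tau U\le12U$. The discard probability is thus at most $12U/M$. Iterating (7) gives

$$\mathbb E[V_\tau;\text{kept}]\le(8e^{-3}+1)U\le2U.$$

If at least half of the mass is kept, its conditional mean is at most $4U$. So the hypothesis passes to the next stage, conditionally on survival, provided $U$ falls by at most a factor of two. Below, $U\ge h_0^2$ in stage $0$, which starts the induction.

*Step 4: The torus.* If $n\le2^k$, Theorem 1 already gives odds at least $2^k$ for large $k$, since $B\ge5$. Assume $n>2^k$.

Let $m=\lceil3/c_1\rceil$ and $w=\lfloor k/(4m)\rfloor$. Use $m$ pairs of each type in $I_a$, which takes at most $k/2$ members. Choose $h_*\ge300$ so that every shell in use has at least $3m$ clients. Between stages, increase every type by one. This cannot increase the walker's potential, because a ferry that has been idle so far holds no mass.

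By Step 2, the drift at every state with $V\le R^2$ is at most $-V/R+Ch_a$. Thus (7) holds with

$$\gamma=1/R,\qquad U=Ch_aR,\qquad M=R^2.$$

Each stage discards a fraction at most $C\beta^{-w}$. For $k\ge k_0$, the total mass kept is therefore at least $n^{-\exp(-ck)}$.

After the last stage $R\le C\beta^w$. The kept mass lies on at most $9R+k\le C2^{k/320}$ vertices. Hence some vertex $v$ has expected mass at least $c\,2^{-k/320}n^{-\exp(-ck)}$.

*Step 5: The cycle.* Use a single pair. In stage $a$, put

$$w=\big\lceil\tfrac1{10}\log_\beta h_a\big\rceil,\qquad b=\big\lceil\sqrt{h_a}\,\big\rceil,$$

so that $h_a^{1.1}/\beta\le R\le h_a^{1.1}$. Divide time into blocks of $b$ rounds. In each block the pair takes a fresh uniform type $\iota\in I_a$.

A walker that ends a block on a ferry is discarded, and its potential is set to zero. This has probability at most $C/h_a$ per block. Indeed, each round has pickup probability at most $C/h_a$, and the walker leaves a ferry with probability $1/2$ per round.

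Start a block at $z$ with $h(z)\le R/2$. Couple the walker $X_t$ with a lazy walk $X'_t$ on the bare cycle, independent of the links, so that they agree until $X_t$ occupies a linked client. They separate with probability at most $Cb/h_a$. For large $h_*$ we have $h(z)-b\le h(X'_t)\le R$. By (6),

$$\mathbb Eg_\iota(X_t)\le\mathbb Eg_\iota(X'_t)+\frac{CRb}{h_a}\le-\frac{c_1}w h(z)+Ch_a.$$

Summing over the block gives (7), with one step per block and

$$\gamma=\frac{c_1b}{wR},\qquad U=Cwh_aR,\qquad M=R^2/4.$$

For large $h_*$, we have $\gamma\le1$, and $U$ falls by at most a factor of two between stages. A stage discards a fraction at most

$$\frac{12U}M+\frac{C\tau}{h_a}\le Ch_a^{-0.1}\log h_a.$$

The $h_a$ form a geometric sequence, so these fractions sum to at most $1/2$ for large $h_*$. At the end $R=O(1)$, so some vertex $v$ has expected mass at least $c$. The same is trivially true if $n$ is too small for any stage to run.

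*Step 6: Reset and pump.* In both cases, fix a realization of the links that brings at least the expected mass to $v$. Let $S$ consist of $\lceil k/2\rceil$ unused members on the torus, and of the $k-2$ unused members on the cycle.

Precede the chosen word by a reset. Join the members of $\mathcal B\setminus S$ in a path attached to one honest client, and keep this graph fixed. Its stationary law is proportional to degree and gives each honest client at least $1/(n+|\mathcal B\setminus S|)\ge1/(2n)$. After a long enough reset, each honest client therefore holds at least a fraction $1/(3n)$ of the mass outside $S$, from every initial distribution.

By linearity and positivity, Lemma 1 applies with $s$ equal to one third of the mass found in Step 4 or Step 5. It gives $\mathsf{odds}_k\ge sZ_{|S|}/B$.

On the cycle this is at least $cB^k$, which together with Theorem 1 proves Theorem 4. On the torus, for $k\ge k_0$,

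$$\mathsf{odds}_k\ge c\,5^{k/2}\,2^{-k/320}\,n^{-\exp(-ck)}\ge2^kn^{-\exp(-ck)}.$$

The right side is at least one when $k\ge C\log\log n$. This completes the proof of Theorem 3. ∎

### F. Proof of Proposition 1 (Weight of the coalition's data)

Unrolling the iteration gives

$$\Theta^t=\sum_{s=1}^t\eta(1-\eta)^{s-1}W^{t-1}\cdots W^{t-s}Y+(1-\eta)^tW^{t-1}\cdots W^0Y.$$

The scalar coefficients sum to one, which proves the upper bound.

Each of our lower bounds comes from Lemma 1. So there is a word, of some length $T$, whose product $\Pi$ satisfies $\Pi\mathbf 1_{\mathcal B}\ge(p-\varepsilon/2)\mathbf 1$. Periodically run $T'$ rounds without coalition links, and then execute this word.

Suppose round $t-s$ is one of those $T'$ idle rounds and $s>T+T'$. Then $W^{t-1}\cdots W^{t-s}=\Pi'\,\Pi\,\Pi''$, where $\Pi'$ is stochastic and $\Pi''\mathbf 1_{\mathcal B}=\mathbf 1_{\mathcal B}$. Every row of this product gives $\mathcal B$ weight at least $p-\varepsilon/2$.

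The total coefficient of these indices $s$ tends to $T'/(T+T')$ as $t\to\infty$ and then $\eta\to0$, uniformly in the phase of $t$. Taking $T'$ large completes the proof. ∎
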